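\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,mathrsfs,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\CK}{\mathscr C(K)}
\newcommand{\Ha}{\mathcal H}
\newcommand{\ez}{\epsilon}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Sharp thresholds for crystals]{Sharp thresholds for the strong stability\\ of the crystalline Wulff inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Figalli and Zhang proved that the $\ez$-minimizers of a crystalline surface energy are polyhedra with facets parallel to those of the Wulff shape $K$, once $\ez$ is below an unspecified constant depending on $K$. We show that near $K$ the sharp threshold is $\ez=1/2$, for every $K$ and in every dimension. It follows that $1/2$ is the asymptotically optimal constant in their linear stability inequality.

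When no closeness to $K$ is assumed, the threshold is still $1/2$ in the plane. In higher dimensions it is at least $c(n)\tau(K)$, where $\tau(K)$ measures how close facets with no common point come to meeting. It is at most $C\tau(K)$, with $C$ depending only on $n$ and on the thickness of the facets. In particular, for $n\ge3$ there is no positive threshold depending on the dimension alone.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A crystal in equilibrium minimizes, at fixed volume, an energy that depends on the orientation of its boundary. Let $n\ge2$, let $K\subset\R^n$ be a compact convex set with the origin in its interior, and let $f(\nu)=\max_{y\in K}y\cdot\nu$. The surface energy with Wulff shape $K$ of a set $E$ of finite perimeter is
$$\F(E)=\int_{\partial^*E}f(\nu_E)\,d\Ha^{n-1}.$$
It satisfies the Wulff inequality $\F(E)\ge n|K|^{1/n}|E|^{(n-1)/n}$, with equality for $E=K$; see \cite[Chapter 20]{M}.

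The stability of this inequality with the sharp exponent is due to Fusco, Maggi and Pratelli \cite{FuMP} for the ball, and to Figalli, Maggi and Pratelli \cite{FMP} in general: if $|E|=|K|=1$, then
\begin{equation}\label{FMP}
\F(E)-\F(K)\ge c(n)\min_{y\in\R^n}|E\Delta(y+K)|^2.
\end{equation}
Versions that also control the oscillation of the normal were obtained by Neumayer \cite{N} and DeMason \cite{D}, through the selection principle of Cicalese and Leonardi \cite{CL}.

\medskip
Our subject is the crystalline case, in which
$$K=\{x:\sigma_i\cdot x\le1,\ 1\le i\le N\}$$
and the sets $F_i=K\cap\{\sigma_i\cdot x=1\}$ are the distinct facets of $K$. For $\va\in\R^N$ let $\|\va\|=\max_i|a_i|$ and
$$K^\va=\{x:\sigma_i\cdot x\le1+a_i,\ 1\le i\le N\},\qquad \CK=\{K^\va:\va\in\R^N,\ |K^\va|=|K|\}.$$
The class $\CK$ is invariant under translations. As in \cite{FM,FZ}, a set $E$ of finite perimeter with $|E|=|K|$ is an \emph{$(\ez,R)$-minimizer} if
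\begin{equation}\label{min}
\F(E)\le\F(G)+\ez|E\Delta G|
\end{equation}
for every $G\subset E+RK$ with $|G|=|K|$. For $R=\infty$ it is called an \emph{$\ez$-minimizer}.

Figalli and Zhang \cite[Theorem 1.1]{FZ} proved that $(\ez,n+1)$-minimizers belong to $\CK$ when $\ez\le\ez_0(n,K)$, extending a planar theorem of Figalli and Maggi \cite{FM}. Their argument is perturbative in $\ez$, and uses the almost Lipschitz regularity of \cite{ANP}. The theorem is a main ingredient in \cite{D}, and a local planar counterpart of the underlying linear estimate appears in the recent work of Kim \cite{Kim}. To our knowledge, neither the optimal range of $\ez$ nor its dependence on $K$ was known.

The geometry of $K$ enters our results through the number
\begin{equation}\label{tau}
\tau(K)=\min\Big\{\max_{j\in J}\,(1-\sigma_j\cdot x)\ :\ x\in K,\ \ J\subset\{1,\dots,N\},\ \ \bigcap_{j\in J}F_j=\emptyset\Big\}\in(0,1].
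\end{equation}
Thus, for each $x\in K$, the facets with $\sigma_j\cdot x>1-\tau(K)$ have a common point. Cubes and simplices with barycenter at the origin have $\tau=1$.

Our main theorem says that, near $K$, the parameter $\ez$ need not be small.

\begin{thm}\label{main}
There is $C_0=C_0(n)$ such that the following holds for every crystalline $\F$ with Wulff shape $K$.
\begin{enumerate}
\item[(i)] Let $E$ be an $(\ez,R)$-minimizer with $R\ge2$ and
\begin{equation}\label{close}
(1-r)K\subset E\subset(1+r)K.
\end{equation}
If
$$\ez+C_0\frac r{\tau(K)}<\frac12,$$
then $E=K^\va$ for some $\va$ with $\|\va\|\le r$.
\item[(ii)] For every $\ez>1/2$ and $r\in(0,1)$ there is an $\ez$-minimizer that satisfies \eqref{close} and does not belong to $\CK$.
\end{enumerate}
\end{thm}

By \cite[Theorem 5]{FM}, for small $\ez$ an $(\ez,n+1)$-minimizer satisfies \eqref{close} after a translation, with $r\le C(n,K)\ez^{1/n}$. So (i) contains \cite[Theorem 1.1]{FZ}.

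Next we drop the assumption \eqref{close}. Define
$$\ez_*(K)=\sup\{\ez\ge0:\text{every $\ez$-minimizer belongs to }\CK\},$$
and measure the thickness of the facets by
$$\beta(K)=\min\Big\{1,\ \min_i\max_{x\in F_i}\min_{j\ne i}\,(1-\sigma_j\cdot x)\Big\}>0.$$
Translating $K$ adds a linear function to $f$, and changes neither $\F$ nor $\ez_*(K)$. \emph{In the next three statements the barycenter of $K$ is the origin.}

\begin{thm}\label{global}
For every crystalline $\F$ with Wulff shape $K$,
\begin{equation}\label{twosided}
c(n)\,\tau(K)\le\ez_*(K)\le\min\Big\{\frac12,\ C(n)\frac{\tau(K)}{\beta(K)^n}\Big\}.
\end{equation}
Moreover, every $(\ez,n+1)$-minimizer with $\ez\le c(n)\tau(K)$ belongs to $\CK$. If $n=2$, then $\ez_*(K)=1/2$ for every polygon $K$.
\end{thm}

Hence $\ez_*(K)$ is comparable to $\tau(K)$ among polyhedra whose facets are not thin. We record two consequences. The second is a quantitative form of \cite[Corollary 1.2]{FZ}.

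\begin{cor}\label{cor}
\begin{enumerate}
\item[(i)] Suppose that more than $n$ facets of $K$ meet at some vertex, as for the cross-polytope when $n\ge3$. Then there are polyhedra $K_t\to K$, with the same facet normals as $K$, such that $\ez_*(K_t)\to0$.
\item[(ii)] Let $g$ be a locally bounded Borel function that is bounded below, and let $E$ minimize $\F(E)+\int_Eg$ among sets of volume $\lambda^n|K|$. Then $\lambda^{-1}E\in\CK$ if
$$\lambda\operatorname*{osc}_{E+(n+1)\lambda K}g\le c(n)\tau(K),\qquad\text{or if}\qquad n=2\ \text{ and }\ \lambda\operatorname*{osc}_{\R^2}g<1.$$
\end{enumerate}
\end{cor}

Finally, we obtain the optimal constants in the linear stability inequality of \cite[Theorem 1.4]{FZ}.

\begin{thm}\label{stab}
For every set $E$ of finite perimeter with $|E|=|K|$ there is $P\in\CK$ such that
\begin{equation}\label{lin}
\F(E)-\F(P)\ge\gamma\,|E\Delta P|,\qquad\gamma=\max\bigg\{\ez_*(K),\ \frac12-\frac{C(n)}{\tau(K)}\Big(\frac{|E\Delta K|}{|K|}\Big)^{1/n}\bigg\}.
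\end{equation}
No constant $\gamma>\ez_*(K)$ works for all $E$, and no constant $\gamma>1/2$ works for all $E$ close to $K$.
\end{thm}

We do not determine the exact value of $\ez_*(K)$ for $n\ge3$, nor the shape of minimizers at the endpoint $\ez=1/2$.

The number $1/2$ has a simple origin. Shaving a thin layer off a facet of $K$ saves energy $n-1$ per unit volume. Filling a thin groove along the rim of a facet costs $n-2$ per unit volume. Moving a volume $m$ from the layer to the groove therefore gains $m$, and changes the set by $2m$. We show that essentially this gain is available for any minimizer as in (i) that differs from its circumscribed polyhedron. Both rates come from the Wulff inequality in dimension $n-1$, with a facet of $K$ as Wulff shape. No regularity theory is needed for Theorem \ref{main}(i).

Several ideas come from earlier work. Slicing parallel to a facet is used in \cite{FZ}, there with a weighted relative isoperimetric inequality. The Wulff energy of a facet, and the role of an interior Wulff shape condition, are familiar from the study of facet breaking and calibrable sets \cite{BNP,CCMN}. Lemma \ref{summand} is a quantitative form of a classical fact on type cones \cite{McM}. The lower bound in \eqref{twosided} requires \eqref{close} with $r\le C(n)\ez$. We prove this by the contact set form of the Alexandrov--Bakelman--Pucci method \cite{Cab,Sav}.

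\medskip
Section 2 contains the lemmas on polyhedra and slices. Theorem \ref{main} is proved in Section 3, and the remaining statements in Section 4. The appendix contains the estimates that hold for all convex $K$, including the bound $r\le C(n)\ez$.

\section{The polyhedra $K^\va$ and slices parallel to their facets}

We write $d=n-1$, $\tau=\tau(K)$, $\beta=\beta(K)$ and $\one=(1,\dots,1)$. The letters $C,c$ denote positive constants that depend only on $n$. For a subset of a hyperplane, such as a facet or a slice, $|\cdot|$ is the measure $\Ha^d$. Sets of finite perimeter are identified up to null sets. We put
$$\nu_i=\sigma_i/|\sigma_i|,\qquad F_i^\va=K^\va\cap\{\sigma_i\cdot x=1+a_i\},$$
so that $f(\nu_i)=1/|\sigma_i|$.

An invertible linear map, applied to both $K$ and $E$, multiplies $\F(E)$ and $|E|$ by the same factor, and preserves $\tau$ and $\beta$. So we always assume $|K|=1$, and then $\sum_if(\nu_i)|F_i|=n$. If the barycenter of $K$ is the origin, then $-K\subset nK$, and by John's theorem we may also assume
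\begin{equation}\label{john}
B_c\subset K\subset B_C.
\end{equation}
Wulff energies are lower semicontinuous in $L^1$ and submodular:
\begin{equation}\label{sub}
\F(A\cup B)-\F(A)\le\F(B)-\F(A\cap B).
\end{equation}

We say that $E$ is an \emph{$\ez$-minimizer in $\Omega$} if $|E|=1$ and \eqref{min} holds for all $G\subset\Omega$ with $|G|=1$. These sets $G$ form a complete metric space for the distance $|G\Delta G'|$. Ekeland's variational principle \cite{Ek} therefore reads as follows, for any convex $K$.

\begin{lem}\label{ekeland}
Let $\ez>0$, and let $E\subset\Omega$ have finite perimeter and volume $1$. There is an $\ez$-minimizer $G\subset\Omega$ in $\Omega$ with $\F(G)+\ez|E\Delta G|\le\F(E)$.
\end{lem}

The next lemma explains the role of $\tau$.

\begin{lem}\label{summand}
Let $0<s\le1$ and $\|\va\|\le s\tau/2$.
\begin{enumerate}
\item[(i)] If $\bigcap_{j\in J}F_j^\va\ne\emptyset$, then $\bigcap_{j\in J}F_j\ne\emptyset$.
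\item[(ii)] Each $F_i^\va$ has the form $(1-s)F_i+L$ with $L$ nonempty, compact and convex. Also $|F_i^\va|\le(1+s)^d|F_i|$.
\end{enumerate}
\end{lem}

\begin{proof}
If $x\in\bigcap_JF_j^\va$, then $x'=x/(1+\|\va\|)\in K$ and
$$1-\sigma_j\cdot x'\le\frac{2\|\va\|}{1+\|\va\|}<\tau\qquad\text{for }j\in J.$$
This proves (i). Put $\vb=\va/s$. We claim that
\begin{equation}\label{mink}
K^{s\vb}=(1-s)K+sK^\vb.
\end{equation}
The inclusion $\supset$ is clear. Let $x$ be a vertex of $K^{s\vb}$, and let $J$ be the set of constraints active at $x$. The vectors $\sigma_j$, $j\in J$, span $\R^n$. So by (i), $\bigcap_JF_j$ is a single point $y$. Set
$$x_\lambda=y+\frac\lambda s(x-y),\qquad \ell_i(\lambda)=1+\lambda b_i-\sigma_i\cdot x_\lambda.$$
The affine functions $\ell_i$ are nonnegative on $[0,s]$, and vanish identically for $i\in J$. Suppose $x_1\notin K^\vb$, and let $\lambda\in[s,1)$ be the last time at which all $\ell_i$ are nonnegative. Some strictly decreasing $\ell_i$ vanishes at $\lambda$. Then $\ell_i(0)>0$, that is, $y\notin F_i$. But (i), applied to $\lambda\vb$ and $J\cup\{i\}$, gives $y\in F_i$. Hence $x_1\in K^\vb$, and $x=(1-s)y+sx_1$ proves \eqref{mink}.

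For fixed $\vb$, \eqref{mink} holds for all $s\in(0,1]$. Since $F_i^{s\vb}\neq\emptyset$ for small $s$, it follows that $F_i^\vb\ne\emptyset$, and then that $F_i^{s\vb}=(1-s)F_i+sF_i^\vb$ for all $s$. In the same way $F_i^{-\vb}\ne\emptyset$. As $F_i^\vb+F_i^{-\vb}\subset2F_i$, the set $F_i^{s\vb}$ lies in a translate of $(1+s)F_i$.
\end{proof}

Let $f_i(\nu)=\max_{y\in F_i}y\cdot\nu$. For a bounded set $A$ of finite perimeter in a hyperplane parallel to $F_i$, define
$$\F_i(A)=\int_{\partial^*A}f_i(\nu_A)\,d\Ha^{d-1},$$
where the boundary and the normal are taken within the hyperplane. This is the $d$-dimensional energy whose Wulff shape is a translate of $F_i$. Hence
\begin{equation}\label{wulffd}
\F_i(A)\ge d\,|F_i|^{1/d}|A|^{1-1/d}\qquad\text{if }|A|>0,
\end{equation}
with equality for homothetic copies of $F_i$. This also holds for $d=1$.

\begin{lem}\label{slice}
Let $E$ be bounded and of finite perimeter. Fix $i$, and put $H_t=\{x\cdot\nu_i\le t\}$ and $E_t=E\cap\partial H_t$. For every $t$,
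\begin{equation}\label{slice1}
\F(E)-\F(E\cap H_t)\ge\int_t^\infty\F_i(E_u)\,du.
\end{equation}
Equality holds if $E$ is a convex polyhedron, $|E\cap H_t|>0$, and $f(\nu_E)=f_i(\nu_E)$ a.e.\ on $\partial E\setminus H_t$. Moreover, for a.e.\ $t$ and a.e.\ $t'>t$,
\begin{equation}\label{slice2}
\F(E)-\F(E\cap H_t)\ge f(\nu_i)\big(|E_{t'}|-|E_t|\big).
\end{equation}
\end{lem}

\begin{proof}
For a.e.\ $t$, the divergence theorem gives
\begin{equation}\label{slice3}
\F(E)-\F(E\cap H_t)=\int_{\partial^*E\setminus H_t}f(\nu)-f(\nu_i)|E_t|=\int_{\partial^*E\setminus H_t}\big[f(\nu)-f(\nu_i)\,\nu\cdot\nu_i\big].
\end{equation}
Let $\nu'$ be the projection of $\nu$ onto $\nu_i^\perp$. Then
$$f(\nu)\ge f_i(\nu)=f(\nu_i)\,\nu\cdot\nu_i+f_i(\nu').$$
By the coarea formula and the slicing of sets of finite perimeter \cite[Theorems 18.8 and 18.11]{M}, the integral of $f_i(\nu')$ over $\partial^*E\setminus H_t$ is the right-hand side of \eqref{slice1}. This proves \eqref{slice1} and its equality case for a.e.\ $t$. They extend to every $t$ by lower semicontinuity and by continuity, respectively.

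In particular \eqref{slice3} is nonnegative at $t'$, so $\int_{\partial^*E\setminus H_{t'}}f(\nu)\ge f(\nu_i)|E_{t'}|$. Since $f\ge0$, \eqref{slice2} follows from \eqref{slice3}.
\end{proof}

The cost of filling in a slice is governed by the nonincreasing function
$$\phi(\theta)=d\,\frac{1-\theta^{1-1/d}}{1-\theta}\quad(0<\theta<1),\qquad\phi(\theta)=d\quad(\theta\le0).$$
The sharp constant comes from the following consequence of the convexity of $\theta^{-1/d}$:
\begin{equation}\label{gap}
d\,\theta^{-1/d}-\phi(\theta)=d\,\frac{\theta^{-1/d}-1}{1-\theta}\ge1\qquad(0<\theta<1).
\end{equation}

\begin{lem}\label{cover}
Let $S=\rho F_i+L$ lie in a hyperplane, where $\rho>0$ and $L$ is nonempty, compact and convex. Let $\theta<1$, and let $A\subset S$ have finite perimeter with $|S\setminus A|\le(1-\theta)\rho^d|F_i|$. Then
$$\F_i(S)-\F_i(A)\le\frac{\phi(\theta)}\rho\,|S\setminus A|.$$
\end{lem}

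\begin{proof}
Let $B=\rho F_i+y$ with $y\in L$, and write $|A\cap B|=\theta'|B|$. Then $\theta'\ge\theta$ and $\F_i(B)=d|B|/\rho$. If $0<\theta'<1$, submodularity and \eqref{wulffd} give
$$\F_i(A\cup B)-\F_i(A)\le\frac d\rho\big(1-(\theta')^{1-1/d}\big)|B|\le\frac{\phi(\theta)}\rho|B\setminus A|.$$
The resulting inequality is clear for $\theta'=0$ and $\theta'=1$ as well. The set $A\cup B$ again satisfies the hypothesis, so we can repeat the step along a dense sequence of points $y\in L$. The unions converge to $S$ in measure, and lower semicontinuity concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}

Let $E$ be as in (i), with $r>0$, and set $s=6r/\tau$. Then $r\le s\le3/C_0$, so we may assume that $s$ is smaller than any given dimensional constant. By \eqref{close}, $E$ is an $\ez$-minimizer in $2K$. Define
$$1+a_i=\operatorname*{ess\,sup}_{x\in E}\sigma_i\cdot x.$$
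Then $E\subset K^\va$ and $\|\va\|\le r$. We suppose that $|K^\va\setminus E|>0$ and prove that $2\ez\ge1-Cs$. This contradicts the hypothesis if $C_0$ is large. Note that Lemma \ref{summand} applies, with this $s$, to all vectors of norm at most $3r$.

\subsection{The area of the slices}
Put
$$v_i(u)=\frac{|E\cap\{\sigma_i\cdot x=1+u\}|}{|F_i|},\qquad\theta_i=\operatorname*{ess\,lim\,sup}_{u\uparrow a_i}v_i(u),$$
and number the facets so that $\theta_1=\min_i\theta_i$.

For $-3r\le u\le r$, the slice $(1+r)K\cap\{\sigma_i\cdot x=1+u\}$ is $F_i^\vb$, where $b_i=u$ and $b_j=r$ for $j\ne i$. By Lemma \ref{summand} its area is at most $(1+s)^d|F_i|$. In particular $v_i(u)\le(1+s)^d$ for a.e.\ such $u$.

Let $H=\{\sigma_i\cdot x\le1+u\}$ with $-3r<u<a_i$. Then $|E\setminus H|\le Crf(\nu_i)|F_i|\le1/4$, and Lemma \ref{fix} gives
$$\F(E)-\F(E\cap H)\le C|E\setminus H|\le Crf(\nu_i)|F_i|.$$
By \eqref{slice2}, $v_i(u')-v_i(u)\le Cr$ for a.e.\ such $u$ and a.e.\ $u'>u$. Hence
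$$v_i(u)\ge\theta_1-Cr\qquad\text{for all $i$ and a.e.\ }u\in(-3r,a_i).$$
For such $u$, let $\vb$ satisfy $b_i=u$ and $b_j\le r$ for all $j$. Both $F_i^\vb$ and the slice of $E$ lie in the slice of $(1+r)K$. Therefore
\begin{equation}\label{holes}
|F_i^\vb\setminus E|\le\big((1+s)^d-\theta_1+Cr\big)|F_i|\le(1-\theta)(1-s)^d|F_i|,\qquad\theta:=\theta_1-C_1s<1,
\end{equation}
for a sufficiently large $C_1=C_1(n)$.

\subsection{Estimate on the cost of filling}
We claim that
\begin{equation}\label{fill}
\F(K^\vb)-\F(E\cap K^\vb)\le\frac{\phi(\theta)}{1-s}\,|K^\vb\setminus E|\qquad\text{if }-3r\le b_j\le a_j\text{ for all }j.
\end{equation}
Both sides vanish for $\vb=-3r\one$. So it suffices to compare their increments when $\vb$ is changed to $\vb'$ by raising a single coordinate $b_i$.

For $u\in[b_i,b_i']$, let $\vb(u)$ be the intermediate vector with $i$-th coordinate $u$. The polyhedron $K^\vb$ is cut from $K^{\vb'}$ by a half-space, and the slices of the removed part are $S_u=F_i^{\vb(u)}$. If the $j$-th facet of $K^{\vb'}$ meets $S_u$, then $F_i^{\vb(u)}\cap F_j^{\vb(u)}\ne\emptyset$. By Lemma \ref{summand}(i), $F_i\cap F_j\ne\emptyset$, and so $f_i(\nu_j)=f(\nu_j)$. Thus \eqref{slice1} is an equality for $K^{\vb'}$.

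Applying \eqref{slice1} also to $E\cap K^{\vb'}$, we see that the left-hand side of \eqref{fill} increases by at most
$$f(\nu_i)\int_{b_i}^{b_i'}\big[\F_i(S_u)-\F_i(E\cap S_u)\big]\,du.$$
By Lemma \ref{summand}(ii) and \eqref{holes}, Lemma \ref{cover} applies with $\rho=1-s$ for a.e.\ $u$. It bounds the integrand by $\phi(\theta)|S_u\setminus E|/(1-s)$. Fubini's theorem gives \eqref{fill}.

\subsection{Conclusion}
Fix $\theta'>\theta_1$. Let $H=\{\sigma_1\cdot x\le1+a_1-\delta\}$ and $m=|E\setminus H|>0$. For small $\delta>0$ we have $v_1\le\theta'$ a.e.\ in $(a_1-\delta,a_1)$. So \eqref{slice1} and \eqref{wulffd} give
\begin{equation}\label{cut}
\F(E)-\F(E\cap H)\ge d\,(\theta')^{-1/d}m.
\end{equation}
The function $\mu(\eta)=|K^{\va-\eta\one}\setminus E|$ is continuous, and $\mu(0)>0=\mu(2r)$. For small $\delta$ we have $m<\mu(\delta)$. Hence there is $\eta\in(\delta,2r)$ with $\mu(\eta)=m$. Put
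$$Q=K^{\va-\eta\one}\subset H,\qquad G=(E\cap H)\cup Q.$$
Then $|G|=|E|$ and $|E\Delta G|=2m$. By minimality, \eqref{sub}, \eqref{fill} and \eqref{cut},
$$2\ez m\ge\F(E)-\F(G)\ge\Big(d\,(\theta')^{-1/d}-\frac{\phi(\theta)}{1-s}\Big)m.$$
Divide by $m$ and let $\theta'\downarrow\theta_1$. Since $\phi\le d$ and $\ez,s\le1/2$, we first obtain $\theta_1\ge3^{-d}$. For small $s$ this gives $\theta\ge3^{-d}/2$. Then, by \eqref{gap},
$$2\ez\ge d\,\theta^{-1/d}-\phi(\theta)-Cs\ge1-Cs.$$
This proves (i).

\subsection{Optimality of the threshold}
Statement (ii) does not depend on the choice of the origin, so we assume \eqref{john}. We may also assume $1/2<\ez\le1$. Fix a point $p$ in the relative interior of $F_1$ and a number $\rho\in(0,1)$. For small $h>0$ let
$$B_h=\rho K+(1-\rho)p+h\nu_1,\qquad U_h=K\cup B_h,\qquad E_h=\lambda_hU_h,\quad\lambda_h=|U_h|^{-1/n}.$$
The set $B_h$ satisfies all constraints of $K$ except the first. So $B_h\setminus K$ is a cap of height $h$, whose slices converge to $A=\rho F_1+(1-\rho)p$. By \eqref{sub} and the equality case of \eqref{slice1} for $B_h$,
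$$|U_h|=1+\rho^d|F_1|h+o(h),\qquad\F(U_h)\le n+d\rho^{d-1}|F_1|h+o(h).$$
Therefore
\begin{equation}\label{opt1}
\F(E_h)-\F(K)\le d\rho^{d-1}(1-\rho)|F_1|h+o(h).
\end{equation}
We claim that
\begin{equation}\label{opt2}
\inf_{P\in\CK}|E_h\Delta P|\ge2\rho^d(1-\rho^d)|F_1|h-o(h).
\end{equation}
It suffices to consider polyhedra $\lambda_hP_h\in\CK$ with $|U_h\Delta P_h|=O(h)$. Being convex, the sets $P_h$ converge to $K$ in the Hausdorff distance. Let $S\supset A$ be a compact subset of the relative interior of $F_1$. For small $h$, the part of the prism $S+(0,h)\nu_1$ that lies in $P_h$ is $S+(0,\xi_hh]\nu_1$ for some $\xi_h\in[0,1]$, up to a null set. Hence
$$|P_h\setminus U_h|\ge\xi_h|S\setminus A|h-o(h),\qquad|U_h\setminus P_h|\ge(1-\xi_h)|A|h-o(h).$$
The two left-hand sides are equal, so both are at least $h|A||S\setminus A|/|S|-o(h)$. Letting $S$ increase to $F_1$ gives \eqref{opt2}.

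The ratio of the coefficients of $h$ in \eqref{opt1} and \eqref{opt2} tends to $1/2$ as $\rho\uparrow1$. Fix $\rho$ so that it is less than $\ez$. For small $h$, Lemma \ref{ekeland} with $\Omega=\R^n$ gives $\ez$-minimizers $G_h$ with
$$\ez|E_h\Delta G_h|\le\F(E_h)-\F(K)<\ez\inf_{P\in\CK}|E_h\Delta P|.$$
So $G_h\notin\CK$ and $|G_h\Delta K|\to0$. By Lemma \ref{dens}, $G_h$ satisfies \eqref{close} for small $h$. \qed

\section{Proof of Theorems \ref{global} and \ref{stab}}

In this section the barycenter of $K$ is the origin, and \eqref{john} holds.

\begin{proof}[Proof of Theorem \ref{global}: the general bounds]
Let $E$ be an $(\ez,n+1)$-minimizer with $0<\ez\le c\tau$. By Lemma \ref{linear}, a translate of $E$ satisfies \eqref{close} with $r=C\ez$. If $c$ is small, Theorem \ref{main}(i) gives $E\in\CK$. Theorem \ref{main}(ii) gives $\ez_*(K)\le1/2$.

It remains to show that $\ez\le C\tau/\beta^n$ whenever $0<\ez<\ez_*(K)$. For this we may assume $\tau\le c\beta^n$ with $c$ small.

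\smallskip
\emph{Step 1: the energy of $K^\vb$.} Choose $p_i\in F_i$ with $\sigma_j\cdot p_i\le1-\beta$ for $j\ne i$. By \eqref{john}, $F_i$ contains a $d$-dimensional ball of radius $c\beta$ about $p_i$. If $s=2\|\vb\|/\beta\le1/2$, a check of the constraints shows that
$$(1-s)F_i+(s+b_i)p_i\subset F_i^\vb,\qquad(1-s)F_i^\vb+\big(s-(1-s)b_i\big)p_i\subset F_i.$$
Hence
\begin{equation}\label{areas}
|F_i^\vb|=\big(1+O(\tau/\beta)\big)|F_i|\ge c\beta^d\qquad\text{for }\|\vb\|\le3\tau.
\end{equation}
For such $\vb$ let $\omega=\sum_ib_if(\nu_i)|F_i|=O(\tau)$. Integrating $\frac d{dt}|K^{t\vb}|=\sum_ib_if(\nu_i)|F_i^{t\vb}|$ gives $|K^\vb|=1+\omega+O(\tau^2/\beta)$. Also
$$\F(K^\vb)=n|K^\vb|-\sum_ib_if(\nu_i)|F_i^\vb|=n+(n-1)\omega+O(\tau^2/\beta).$$
With $\lambda=|K^\vb|^{-1/n}$ we obtain $\F(\lambda K^\vb)-\F(K)\le C\tau^2/\beta$. By Lemma \ref{ekeland}, there is an $\ez$-minimizer $\lambda P$ with
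\begin{equation}\label{up1}
\ez|P\Delta K^\vb|\le C\tau^2/\beta.
\end{equation}
Since $\ez<\ez_*(K)$, we have $P=K^{\vb'}$, where $1+b_i'=\max_{z\in P}\sigma_i\cdot z$.

\smallskip
\emph{Step 2: $\frac12(K+P)=K^{\vb'/2}$.} Cut a small pyramid of height $h$ off a vertex of $\lambda P$. Its lateral facets have normals $\nu_j$, $j\in I$, and areas $\alpha_jh^d$ with $\alpha_j>0$. The energy decreases by
$$h^d\Big(\sum_{j\in I}\alpha_jf(\nu_j)-f\Big(\sum_{j\in I}\alpha_j\nu_j\Big)\Big).$$
Restoring the volume by a dilation, we see from minimality that this is $O(h^n)$ as $h\to0$. So the bracket vanishes. A point of $K$ that maximizes the scalar product with $\sum\alpha_j\nu_j$ then lies in every $F_j$, $j\in I$. Thus $f$ is linear on the normal cone of $P$ at each vertex, and so is the support function of $K+P$. It follows that $K+P$ is cut out by its supporting half-spaces with normals $\nu_i$, as claimed.

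\smallskip
\emph{Step 3: the choice of $\vb$.} Let $x$ and $J$ attain the minimum in \eqref{tau}. Put $a_j=\sigma_j\cdot x-1\in[-\tau,0]$ for $j\in J$, and $a_j=0$ otherwise. Take $\vb=2\va$ and $\delta=\tau/4$.

Suppose that $\|\vb'-\vb\|\le\delta$. Since $x\in K^\va$, we have $(1-\delta)x\in K^{\vb'/2}$. By Step 2, $(1-\delta)x=\frac12(y+z)$ with $y\in K$ and $z\in P$. For $j\in J$,
$$\sigma_j\cdot y\ge2(1-\delta)(1+a_j)-(1+b_j')\ge1-3\delta>1-\tau.$$
This contradicts \eqref{tau}. So $\|\vb'-\vb\|>\delta$, and there are two cases.

If $b_i'<b_i-\delta/4$ for some $i$, then $P$ misses the cap $K^\vb\cap\{\sigma_i\cdot z>1+b_i-\delta/4\}$. Otherwise $P\supset K^{\vb-\delta\one/4}$, and $b_i'>b_i+\delta$ for some $i$. Then $P$ contains a pyramid with base $F_i^{\vb-\delta\one/4}$ and apex on $\{\sigma_i\cdot z=1+b_i'\}$. The upper half of this pyramid lies outside $K^\vb$. In both cases \eqref{areas} gives $|P\Delta K^\vb|\ge c\beta^d\tau$. Together with \eqref{up1}, this gives $\ez\le C\tau/\beta^n$.
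\end{proof}

\begin{proof}[Proof of Theorem \ref{global}: the planar case]
Let $n=2$, and let $E$ be an $\ez$-minimizer with $0<\ez<1/2$. Comparison with $K$ gives $\F(E)<3$.

We recall some standard facts. By volume-fixing variations and density estimates \cite[Sections 17.5 and 21.4]{M}, the open set $\{x:|B_\rho(x)\setminus E|=0\text{ for some }\rho>0\}$ is a bounded representative of $E$ with $\Ha^1(\partial E\setminus\partial^*E)=0$. For such a set, the connected components are the indecomposable components, so their energies add up to $\F(E)$. The reduced boundary of a bounded indecomposable planar set consists, up to $\Ha^1$-null sets, of an outer rectifiable Jordan curve and the Jordan curves that bound its holes. These two facts are \cite[Theorem 2 and Corollary 1]{ACMM}.

For a bounded open set $U$ with support function $h_U$, let $P(U)$ be the smallest $K^\va$ containing it. A convex set $U$ has $\F(U)=\sum_ih_U(\nu_i)|F_i|$, by the symmetry of the mixed area. A Jordan curve has at least the energy of its convex hull, by Jensen's inequality. Hence, for bounded $A$,
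\begin{equation}\label{hull}
\F(A)\ge\F(P(U))\qquad\text{if $A$ contains the connected open set $U$.}
\end{equation}
Finally, a closed Lipschitz curve $\gamma$ of energy $e$ has signed area $\mathcal A(\gamma)=\frac12\oint\gamma\wedge\gamma'$ with $|\mathcal A(\gamma)|\le e^2/4$. This follows from the Wulff inequalities for $K$ and $-K$, applied to the superlevel and sublevel sets of the winding number.

Let $D$ be a component of $E$ and $P=P(D)$. In Steps 1 and 2 we suppose that $|P\setminus E|>0$ and reach a contradiction.

\smallskip
\emph{Step 1: $D$ has long contact with each side of $P$.} Choose a connected open set $D'\Subset D$ with $|P(D')\setminus E|>0$. Let $U_t$ be the set of points joined to a fixed point of $D'$ by a path in $D'$ of length less than $t$. The function $t\mapsto|P(U_t)\setminus E|$ is continuous, vanishes for small $t$, and is positive for large $t$.

For small $\delta$, the cap $D_\delta=D\cap\{x\cdot\nu_i>h_P(\nu_i)-\delta\}$ is disjoint from $P(D')$. Choose $Q=P(U_t)$ with $|Q\setminus E|=|D_\delta|$, and let $G=(E\setminus D_\delta)\cup Q$. By \eqref{slice1} and \eqref{wulffd}, removing the cap saves at least $|F_i|\delta$. By \eqref{sub} and \eqref{hull}, adding $Q$ does not increase the energy. So $|F_i|\delta\le2\ez|D_\delta|$.

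Letting $\delta\to0$, we find that $\overline D$ meets the $i$-th side of $P$ in a set of length at least $|F_i|/(2\ez)>|F_i|$. This set lies on the outer curve $\gamma$ of $D$. In particular each side of $P$ is longer than the corresponding side of $K$. Thus $P=K+L$ for a convex polygon $L$, and
$$\F(P)=2+\F(L),\qquad|P|=1+\F(L)+|L|.$$
Put $\ell=\F(D)-2$. By \eqref{hull}, $0<\F(L)\le\ell<1$.

\smallskip
\emph{Step 2: $D$ almost fills $P$.} Parametrize $\gamma$ counterclockwise. Choose a subset $S_i$ of its contact set with the $i$-th side, of length $|F_i|$. Define a curve $\kappa$ by $\kappa'=\gamma'$ when $\gamma\in\bigcup_iS_i$, and $\kappa'=0$ otherwise. A Jordan curve in $P$ meets $\partial P$ in cyclic order. So $\kappa$ runs once around a translate of $\partial K$. Also $\oint\gamma\wedge\kappa'=\sum_ih_P(\nu_i)|F_i|=\F(P)$. Therefore
$$\mathcal A(\gamma-\kappa)=\mathcal A(\gamma)+1-\F(P)=\mathcal A(\gamma)-1-\F(L).$$
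The closed curve $\gamma-\kappa$ and the curves bounding the holes of $D$ have total energy $\ell$. Hence $|D|\ge1+\F(L)-\ell^2/4$. Since $|L|\le\F(L)^2/4$, we get $|P\setminus D|\le\ell^2/2$. Comparing $E$ with $K+y\subset P$, where $y\in L$, now gives
$$\ell\le\F(E)-2\le2\ez|(K+y)\setminus E|\le\ell^2/2.$$
This is impossible for $0<\ell<1$. So every component $D$ is the interior of $P(D)$.

\smallskip
\emph{Step 3: there is only one component.} Let $D$ be a component of largest area $M$. Choose $t\ge0$ so that $G=D+tK$ has area $1$. Then $\F(G)=\F(D)+2t$, and $t\le1-\sqrt M$ by the Brunn--Minkowski inequality. By the Wulff inequality, the other components have total energy at least $2(1-M)/\sqrt M$. As $|E\Delta G|\le2(1-M)$,
$$2\ez(1-M)\ge\F(E)-\F(G)\ge\frac{2(1-M)}{\sqrt M(1+\sqrt M)}\ge1-M.$$
Thus $M=1$ and $E\in\CK$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Let the facets $F_j$, $j\in J$, meet at a vertex $v$, with $\#J>n$. Choose $j_0\in J$ so that the remaining $\sigma_j$, $j\in J$, still span $\R^n$. Let $K_t$ be obtained by moving $F_{j_0}$ outwards by $t$ and recentering. The facets of $K_t$ indexed by $J$ have no common point, but their hyperplanes pass within distance $t$ of one point of $K_t$. So $\tau(K_t)\to0$, while $\beta(K_t)\ge\beta(K)/2$ for small $t$. Now apply \eqref{twosided}.

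(ii) If $|G|=|E|$, then $\int_Gg-\int_Eg\le\frac12|E\Delta G|\operatorname{osc}_{E\cup G}g$. Rescale by $\lambda^{-1}$ and apply Theorem \ref{global}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
For $\gamma_k\uparrow\ez_*(K)$, Lemma \ref{ekeland} gives $P_k\in\CK$ with $\F(E)-\F(P_k)\ge\gamma_k|E\Delta P_k|$. These convex sets have volume $1$ and bounded perimeter, hence bounded diameter. If a subsequence converges, its limit lies in $\CK$ and satisfies the inequality with constant $\ez_*(K)$. Otherwise $|E\Delta P_k|\to2$, and $P=K$ satisfies it.

Now let $\delta=|E\Delta K|>0$ and $\gamma=\frac12-C_2\delta^{1/n}/\tau$, with $C_2=C_2(n)$ large. We may assume $\gamma>0$, so that $\delta$ is small. If $\F(E)-\F(K)\ge\gamma\delta$, take $P=K$. Otherwise the $\gamma$-minimizer $P$ given by Lemma \ref{ekeland} satisfies
$$\gamma|E\Delta P|\le\F(E)-\F(P)<\gamma\delta.$$
Then $|P\Delta K|\le2\delta$. By Lemma \ref{dens}, $P$ satisfies \eqref{close} with $r=C\delta^{1/n}$. If $C_2$ is large, Theorem \ref{main}(i) gives $P\in\CK$.

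Finally, suppose that an $\ez$-minimizer $E$ satisfies the inequality in \eqref{lin} with some $\gamma>\ez$. Then \eqref{min} forces $E=P$. The two optimality statements therefore follow from the definition of $\ez_*(K)$ and from Theorem \ref{main}(ii).
\end{proof}

\appendix
\section{Technical results}

Here $K$ is any compact convex set of volume $1$ with the origin in its interior. We first remove the volume constraint.

\begin{lem}\label{fix}
Let $E$ be an $\ez$-minimizer in $2K$, with $\ez\le1$. If $G\subset\frac32K$ and $m=|E\Delta G|\le1/4$, then
$$\F(E)-d\,|E|\le\F(G)-d\,|G|+C(\ez+m)m.$$
\end{lem}

\begin{proof}
Comparison with $K$ gives $n\le\F(E)\le n+2\ez$. We may therefore assume $\F(G)\le2n+2$. For a set $A\subset2K$ of finite perimeter and $\lambda\ge1$,
$$|A\setminus\lambda A|\le|\lambda A\setminus A|\le\frac{\lambda^n-1}n\int_{\partial^*A}(x\cdot\nu)_+\le\frac{2(\lambda^n-1)}n\F(A).$$
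The middle inequality follows by differentiating $u(x/\lambda)$ in $\lambda$, for smooth approximations $u$ of $\chi_A$.

Now take $\lambda=|G|^{-1/n}$. Then $\lambda G\subset2K$, and the above estimate for $G$ or $\lambda G$ gives $|G\Delta\lambda G|\le Cm$. So $\F(E)\le\lambda^d\F(G)+C\ez m$. Multiply by
$$\lambda^{-d}=1+\frac dn(|G|-|E|)+O(m^2)$$
and use $\F(E)=n+O(\ez)$.
\end{proof}

The next lemma is the usual density argument; compare \cite[Theorem 5]{FM}. From now on we represent $E$ by the closed set $\{x:|E\cap B_\rho(x)|>0\text{ for all }\rho>0\}$. The density estimates show that this changes $E$ by a null set.

\begin{lem}\label{dens}
Assume \eqref{john}. Let $E$ be an $\ez$-minimizer in $2K$, with $\ez\le1$ and $|E\Delta K|\le c$. Then \eqref{close} holds with $r=C|E\Delta K|^{1/n}$. Moreover,
\begin{equation}\label{density}
\min\{|B_\rho(x)\cap E|,\,|B_\rho(x)\setminus E|\}\ge c\rho^n\qquad\text{for }x\in\partial E,\ \rho\le c.
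\end{equation}
\end{lem}

\begin{proof}
Let $m(t)=|E\setminus tK|$ for $1<t<3/2$. Lemma \ref{fix} gives $\F(E)\le\F(E\cap tK)+Cm(t)$. For a.e.\ $t$, the coarea formula gives
$$\F(E\cap tK)+\F(E\setminus tK)\le\F(E)+C|m'(t)|.$$
By the Wulff inequality, $m^{1-1/n}\le Cm+C|m'|$. Since $m$ is small, $(m^{1/n})'\le-c$ as long as $m>0$. This gives the outer inclusion. The same argument with the competitors $E\cup tK$, $E\setminus B_\rho(x)$ and $E\cup B_\rho(x)$ gives the inner inclusion and \eqref{density}.
\end{proof}

The last lemma replaces the rate $\ez^{1/n}$ of \cite[Theorem 5]{FM} by $\ez$.

\begin{lem}\label{linear}
Let the barycenter of $K$ be the origin, and let $E$ be an $(\ez,n+1)$-minimizer with $0<\ez\le c$. Then a translate of $E$ satisfies \eqref{close} with $r=C\ez$.
\end{lem}

\begin{proof}
Assume \eqref{john}, and translate $E$ so that $|E\Delta K|$ is minimal. Then $E$ meets $K$, so $K\subset E+(K-K)\subset E+(n+1)K$. By \eqref{min} and \eqref{FMP}, $|E\Delta K|\le C\ez$. In particular $E$ meets $-\frac12K$, so $\frac52K\subset E+3K$. Thus $E$ is an $\ez$-minimizer in $\frac52K$. By Lemma \ref{dens}, $E\subset\frac32K$.

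\smallskip
\emph{Step 1: reduction to smooth $K$.} Let $K_k\to K$ be smooth convex bodies of volume $1$ and positive curvature, with energies $\F^k$. Lemma \ref{ekeland} gives $2\ez$-minimizers $E_k\subset2K_k$ of $\F^k$ in $2K_k$, with
$$\F^k(E_k)+2\ez|E\Delta E_k|\le\F^k(E).$$
We also have $\F(E)\le\F(E_k)+\ez|E\Delta E_k|$ for large $k$, and $\F^k/\F\to1$ uniformly. Hence $|E\Delta E_k|\to0$.

It therefore suffices to prove \eqref{close} with $r=C\ez$ in the following situation: $K$ is smooth, has positive curvature and satisfies \eqref{john}, and $E$ is an $\ez$-minimizer in $2K$ with $|E\Delta K|\le C\ez$. The constants will not depend on the smoothness of $K$.

\smallskip
\emph{Step 2: curvature bounds.} The anisotropic principal curvatures $\kappa_1,\dots,\kappa_d$ of an oriented hypersurface are the eigenvalues of the differential of $\nabla f(\nu)$. They are real, they are monotone in the second fundamental form, and they equal $1/\rho$ on $\partial(\rho K)$. Suppose that a smooth set $\{\varphi<0\}$ touches $\partial E$ at $x$. Then its curvatures at $x$ satisfy
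\begin{equation}\label{visc}
\begin{aligned}
&\textstyle\sum_j\kappa_j\ge d-C\ez&&\text{if it is contained in $E$ near $x$,}\\
&\textstyle\sum_j\kappa_j\le d+C\ez&&\text{if its closure contains $E$ near $x$.}
\end{aligned}
\end{equation}
To see this, make the contact strict. Obtain $G$ from $E$ by adding $\{\varphi<\delta\}$, respectively removing $\{\varphi>-\delta\}$, near $x$. The field $X=\nabla f(\nabla\varphi)$ takes values in $K$, and $X\cdot\nu=f(\nu)$ on the level sets of $\varphi$. So the divergence theorem gives
$$\F(G)-\F(E)\le\int(\chi_G-\chi_E)\operatorname{div}X.$$
As $\operatorname{div}X(x)=\sum_j\kappa_j$, Lemma \ref{fix} gives \eqref{visc} when $\delta\to0$.

\smallskip
\emph{Step 3: the contact set.} Let $r$ be the least number for which \eqref{close} holds. It is small by Lemma \ref{dens}, and we may assume $r\ge\ez$. There are $\varsigma\in\{-1,1\}$ and $y_0\in\partial K$ with $x_0=(1+\varsigma r)y_0\in\partial E$. Put $\rho=1+2\varsigma r$ and $t=\varsigma/2$, and define
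$$
\begin{aligned}
Z&=\{z:z+\rho K\subset E\},&\qquad E'&=\{q:q+\tfrac12K\subset E\}&\qquad&\text{if }\varsigma=-1,\\
Z&=\{z:z+\rho K\supset E\},&E'&=E+\tfrac12K&&\text{if }\varsigma=1.
\end{aligned}
$$
In both cases $Z\supset-\varsigma rK$. The point $z_0=-\varsigma ry_0$ lies on the boundary of $x_0-\rho K$. The set $Z$ avoids the interior of this body if $\varsigma=-1$, and is contained in it if $\varsigma=1$. So both $Z$ and its complement occupy volume at least $cr^n$ in $W=-\frac32\varsigma rK$. By the relative isoperimetric inequality,
\begin{equation}\label{Gamma}
\Ha^d(\Gamma)\ge cr^d,\qquad\Gamma:=\partial Z\cap W.
\end{equation}
For each $z\in\Gamma$ there is $y\in\partial K$ with $x=z+\rho y\in\partial E$. Since $z\in W$, the ball $B_{cr}(x)$ lies inside $K$ if $\varsigma=-1$, and outside $K$ if $\varsigma=1$. Let $\Sigma$ be the compact set of all the points
$$p=x+ty=z+(\rho+t)y$$
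obtained in this way.

\smallskip
\emph{Step 4: $\Ha^d(\Sigma)\ge c$.} At $p\in\Sigma$, the boundary of $E'$ is touched from one side by $z+(\rho+t)K$, and from the other by $x+tK$. So it has a normal $\nu(p)$, which is Lipschitz on $\Sigma$, and $y=\nabla f(\nu(p))$. Thus $p\mapsto z=p-(\rho+t)\nabla f(\nu(p))$ is a Lipschitz map from $\Sigma$ onto $\Gamma$.

Either $E'$ or its complement is a union of translates of $tK$. Those that come close to $p$ are close to $x+tK$. Hence $\partial E'$ is, near $p$, the graph of a semiconvex or semiconcave function. By Alexandrov's theorem, at $\Ha^d$-a.e.\ $p\in\Sigma$ it has a second order expansion, with anisotropic curvatures $\kappa_j$. The Jacobian of $p\mapsto z$ is $\prod_j|1-(\rho+t)\kappa_j|$. The two touching bodies give
\begin{equation}\label{pinch}
\frac\varsigma{\rho+t}\le\varsigma\kappa_j\le2.
\end{equation}

For small $\delta>0$, take a smooth hypersurface with curvatures $\kappa_j-\varsigma\delta$ at $p$ that touches $E'$ there, from inside if $\varsigma=-1$ and from outside if $\varsigma=1$. By \eqref{pinch}, the map $q\mapsto q-t\nabla f(\nu(q))$ sends a neighborhood of $p$ in this hypersurface to a smooth hypersurface through $x$, preserving normals. By the definition of $E'$, the image touches $E$ from the same side. Its curvatures at $x$ are
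$$\tilde\kappa_j=\psi(\kappa_j-\varsigma\delta),\qquad\psi(\kappa)=\frac\kappa{1-t\kappa}.$$
The function $\psi$ is increasing and $\psi(1/(\rho+t))=1/\rho$. So \eqref{pinch} gives $\varsigma(\tilde\kappa_j-1/\rho)\ge-C\delta$ for each $j$. On the other hand, \eqref{visc} and $\ez\le r$ give $\sum_j\varsigma(\tilde\kappa_j-1/\rho)\le Cr$. Hence $|\tilde\kappa_j-1/\rho|\le C(r+\delta)$.

Inverting $\psi$ and letting $\delta\to0$, we get $|1-(\rho+t)\kappa_j|\le Cr$. The area formula and \eqref{Gamma} now give $cr^d\le Cr^d\,\Ha^d(\Sigma)$.

\smallskip
\emph{Step 5: conclusion.} The set $\Sigma$ lies on the boundary of the union (if $\varsigma=-1$) or of the intersection (if $\varsigma=1$) of the bodies $z+(\rho+t)K$, $z\in\Gamma$. These convex bodies all contain $B_c$ and lie in $B_C$. So that boundary is a radial graph with Lipschitz constant at most $C$. Consequently $\Ha^d(\Sigma\cap B)\le C(\operatorname{diam}B)^d$ for every ball $B$.

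By Step 4, for a large constant $M=M(n)$ there are at least $cr^{-d}$ points of $\Sigma$ at mutual distances at least $Mr$. We have $x=z+\frac\rho{\rho+t}(p-z)$ and $|z|\le Cr$. So the corresponding points $x\in\partial E$ have mutual distances at least $r$. By Step 3 and \eqref{density}, each of the disjoint balls $B_{cr}(x)$ contains a part of $E\Delta K$ of volume at least $cr^n$. Therefore $cr\le|E\Delta K|\le C\ez$.
\end{proof}

\end{document}
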